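# DOES FEDSALT SETTLE? ALMOST-SURE NON-CONVERGENCE OF AGREEMENT-GATED FEDERATED TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedSALT (Anonymous, 2027) relaxes the proximal penalty of clients whose updates agree with the server momentum. Its analysis identifies a fixed point when the penalties are held constant. We ask whether the closed loop itself comes to rest. In the exact-aggregation model with a shared input subspace, and for small step size and gain, it does not. On every smooth strongly convex problem whose client gradients are in general position at the optimum, the iterates converge with probability zero under vanishing, non-summable noise. Under the same noise, every frozen allocation of penalties converges. This holds at every rank for frozen-gradient local steps, and at rank one for full local steps. For full steps at higher rank, it holds on runs with finitely many unanimous rounds. Our lower bound on the oscillation has the optimal order, and a two-client example oscillates with an amplitude that does not vanish with the step size. Damping the score by the momentum norm restores convergence.

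## 1 INTRODUCTION

Many federated methods favor clients that agree with the direction of global progress (Wang et al., 2019; Wu & Wang, 2021). FedSALT applies this idea to low-rank adapters. It scores each update against the output subspace of the server momentum, sets the score to zero if the update opposes the momentum, and assigns a weaker proximal penalty to higher scores. The penalties determine the next step, which in turn changes the momentum.

The score depends on the direction of the momentum and ignores its length. If training converges, the momentum tends to zero, but its direction keeps full control of the penalties. It is therefore natural to ask whether training can converge at all.

However, existing analyses do not decide this. Theorem 1 of the FedSALT paper bounds the average squared gradient norm by terms that include a trajectory-dependent selection bias. Its Theorem 5 computes a biased fixed point for constant strengths. Results on objective inconsistency also concern the location of a fixed point (Wang et al., 2020; Charles & Konečný, 2021; Wang, 2026). Counterexamples for adaptive and alignment-based optimizers use specially constructed instances (Reddi et al., 2018; Chang & Yuan, 2026). Avoidance theorems apply to general instances, but exclude only unstable equilibria (Pemantle, 1990).

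We prove an avoidance theorem that excludes *every* point, on problems where each frozen allocation is stable. We make four contributions.

- We bound the noise that the closed loop can absorb before leaving a small ball. At constant noise level $\sigma$, the expected exit time is $O(1/\sigma)$. Almost-sure non-convergence follows (Theorem 1).
- We show that freezing the strengths, or damping the score when the momentum is small, restores convergence (Theorem 2).
- We solve a two-client instance in which vanishing noise drives the model between two biased points forever (Theorem 3).
- We show that the oscillation bound and the required damping scale have the optimal order (Proposition 1).

## 2 PROBLEM FORMULATION AND OBSERVATIONS

There are $n\ge2$ clients with objectives $F_i$ and weights $p_i>0$ summing to one. Write $F=\sum_ip_iF_i$.

The FedSALT paper reports nearly identical input subspaces across clients. We take that subspace to be common and fixed, as in FFA-LoRA (Sun et al., 2024). An adapter is then a point of $\mathcal H=\bigoplus_{l=1}^L\mathbb R^{d_l\times r}$, with $r\le d_l$ and the Frobenius inner product. With reference and momentum ranks equal to $r$, averaging is exact and no truncation occurs.

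In round $t$, client $i$ starts from $U_i^{t,0}=0$ and takes $K\ge2$ steps

$$U_i^{t,k+1}=U_i^{t,k}-\eta\big[\nabla F_i(W^t+\chi U_i^{t,k})+\xi_i^{t,k}+\Lambda_i^t(U_i^{t,k}-\beta M^{t-1})\big].\tag{1}$$

Here $\beta\ge0$, and $\Lambda_i^t$ multiplies module $l$ by the strength $\mu_{\max}(1-y_{i,l}^t)$, where $y_{i,l}^t\in[0,1]$. The choice $\chi=1$ gives *full local steps*, as in Assumption 2 of the FedSALT paper. The choice $\chi=0$ gives the *frozen-gradient steps* used in its controller analysis.

With $U_i^t=U_i^{t,K}$ and $\rho,\gamma\in[0,1)$, the server sets

$$W^{t+1}=W^t+\sum_ip_iU_i^t,\qquad M^t=\rho M^{t-1}+(1-\rho)(W^{t+1}-W^t),\tag{2}$$

$$s_{i,l}^t=\frac{\|P_l^{t-1}U_{i,l}^t\|^2}{\|U_{i,l}^t\|^2}\,\mathbb I\big(\langle U_{i,l}^t,M_l^{t-1}\rangle>0\big),\qquad y_{i,l}^{t+1}=\gamma y_{i,l}^t+(1-\gamma)s_{i,l}^t.\tag{3}$$

The orthogonal projector $P_l^{t-1}$ has rank $r$, and its range contains the columns of $M_l^{t-1}$. The score is one if $M_l^{t-1}=0$; otherwise it is zero if $U_{i,l}^t=0$. The standard initialization is $M^{-1}=0$, $y^0=1$, but we allow any initial state. The *round step* and the *gain* are

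$$\tau=\eta K,\qquad\theta=\eta\mu_{\max}\in(0,1].$$

### 2.1 Observations

Let $\cos$ be the cosine between an update and a nonzero momentum block. By Cauchy–Schwarz, as in Lemma 1 of the FedSALT paper,

$$s=0\ \text{ if }\cos\le0,\qquad s\ge\cos^2\ \text{ if }\cos>0,\tag{4}$$

with equality when $r=1$. Call a round *unanimous* if, in some module, every client has a positive score.

The following informal picture guides the proof. While the model stays in a small ball, the client gradients must nearly cancel, which fixes their relative weights. Favored clients must therefore keep agreeing with the momentum, and the other clients must not start to agree. The motion along each client gradient then has essentially one sign. Such motion has bounded total length inside a ball, whereas non-summable noise produces unbounded length.

## 3 METHOD

The picture suggests that a very small momentum should have little influence on the strengths. For a scale $D>0$, the *damped controller* replaces the score in the update of $y$ by

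$$\hat s_{i,l}^t=s_{i,l}^t\,\min\{1,\|M_l^{t-1}\|/D\}.\tag{5}$$

This requires no extra communication and leaves the score unchanged while $\|M_l^{t-1}\|\ge D$. It adapts the boundary-layer smoothing used against chattering in sliding-mode control (Slotine & Sastry, 1983).

## 4 THEORETICAL ANALYSIS

Let $\mathcal F_{t,k}$ be the history before local step $k$ of round $t$, and let $\mathcal K\subset\mathcal H$ be compact.

**Assumption 1 (Noise).** *There are deterministic $\sigma_t>0$ and $\nu>0$ such that, given $\mathcal F_{t,k}$, the errors $\xi_1^{t,k},\dots,\xi_n^{t,k}$ are independent and centered. Each has a density, norm at most $\sigma_t$, and covariance at least $\nu\sigma_t^2I$.*

**Assumption 2 (Curvature).** *Each $F_i$ is $C^3$, and $\nabla^2F\succ0$ on $\mathcal K$.*

**Assumption 3 (General position).** *For each $W\in\mathcal K$ and each module $l$, the block gradients $\nabla_lF_1(W),\dots,\nabla_lF_n(W)$ are affinely independent.*

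Individual clients may be nonconvex. If $n\le1+r\min_ld_l$, Assumption 3 holds near a given point for almost every linear perturbation of the $F_i$ that leaves $F$ unchanged.

Define $\operatorname{osc}(W)=\limsup_{t,t'\to\infty}\|W^t-W^{t'}\|$. A run converges exactly when this quantity is zero.

**Theorem 1 (No resting point).** *Under Assumptions 1–3 there are $\theta_0,\tau_0,\epsilon,C>0$, depending only on $(F_i,p_i)_i,\mathcal K,K,\rho,\gamma,\beta,\nu$, with the following properties. Let $\theta\le\theta_0$, $\tau\le\tau_0$ and $\Delta=\epsilon\theta\tau$. Suppose that $\chi=0$ or $r=1$.*

*(a) Let $\sigma_t\le\epsilon\theta$ for $t\ge t_0$, and let $T$ be the first $t\ge t_0$ with $\|W^{t+1}-W^{t_0}\|>\Delta$. On the event $\{W^{t_0}\in\mathcal K,\ \|M^{t_0-1}\|\le\Delta\}$,*

$$\mathbb E\Big[\sum_{t=t_0}^{T}\sigma_t\ \Big|\ \mathcal F_{t_0,0}\Big]\le C\theta.$$

*(b) If $\limsup\sigma_t<\epsilon\theta$ and $\sum_t\sigma_t=\infty$, then almost every run that eventually stays in $\mathcal K$ has $\operatorname{osc}(W)\ge\epsilon\theta\tau$.*

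*If instead $\chi=1$ and $r\ge2$, then (a) holds with $T$ also stopped at the first unanimous round from $t_0$ on, and (b) holds for runs with finitely many unanimous rounds.*

The lower bound in (b) does not depend on the size of the noise. It applies to $\sigma_t=\sigma/(t+1)$ for every $\sigma>0$. For $\chi=0$, the proof uses only property (4) of a score in $[0,1]$. It therefore also covers the hard gate and the rectified cosine.

**Theorem 2 (Frozen and damped control).** *Let Assumption 2 hold with $\mathcal K$ convex, and let $\|\xi_i^{t,k}\|\le\sigma_t\le1$. There are $\theta_0,\tau_0,C,C_1>0$ such that the following holds for $\theta\le\theta_0$, $\tau\le\tau_0$, either $\chi$, and any $r$. Suppose that the strengths are frozen at arbitrary values, or that (5) is used with $D\ge C_1\theta\tau$. Then every run that eventually stays in $\mathcal K$ satisfies*

$$\operatorname{osc}(W)\le C\limsup_t\sigma_t.$$

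*If $\sigma_t\to0$, the limit of the damped run is a fixed point of uniform control with strength $\mu_{\max}$, and it satisfies $\|\nabla F\|\le C\chi\tau$.*

For one module and convex $F_i$, the gain in Theorems 1 and 2 need not be small. Any $\theta_0\le1$ with $\beta(1-(1-\theta_0)^K)<1$ is allowed, with the other constants depending on it.

**Corollary 1 (Global separation).** *Let the $F_i$ be $C^3$ with Lipschitz gradients, and let $F$ be strongly convex. Suppose that the block gradients are affinely independent at its minimizer, and that Assumption 1 holds with $\sigma_t\to0$ and $\sum_t\sigma_t=\infty$. Let $\chi=0$ or $r=1$. For all sufficiently small $\theta$ and $\tau$, and from every initial state:*

- *FedSALT converges with probability zero.*
- *Every frozen allocation converges, as does the damped controller with $D\ge C_1\theta\tau$.*

In particular, this applies to any fixed $\mu_{\max}>0$ once $\eta$ is small.

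## 5 EXACT EXAMPLES

### 5.1 Large oscillations

Take $\mathcal H=\mathbb R$, equal weights, $\chi=1$, $\beta=0$, $\eta+\theta\le1$, and

$$F_1(W)=\tfrac12(W-1)^2,\qquad F_2(W)=\tfrac12(W+1)^2.\tag{6}$$

Put

$$G(y)=\eta\sum_{k<K}(1-\eta-\theta+\theta y)^k,\qquad w_*=\frac{G(1)-G(0)}{G(1)+G(0)}.$$

**Theorem 3 (Noise-triggered oscillation).** *Let $\tau<\rho$ and $\gamma\in[0,1)$, and use the standard initialization with $W^0\in(0,1)$. Without noise, $W^t\to-w_*$. Under Assumption 1, with $\sup_t\sigma_t$ sufficiently small, $\sigma_t\to0$ and $\sum_t\sigma_t=\infty$, almost surely*

$$\limsup_tW^t=w_*,\qquad\liminf_tW^t=-w_*,\qquad\frac1T\sum_{t<T}|\nabla F(W^t)|^2\to w_*^2.$$

Thus the noise hypothesis in Theorem 1 cannot be dropped. At fixed gain, $w_*$ has a positive limit as $\eta\to0$. For $K=40$ and $\theta=0.1$ this limit is about $0.60$, with the client optima at $\pm1$. FedAvg and FedProx converge to the exact minimizer $0$ on this instance.

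### 5.2 Sharpness

Call a noise-free periodic orbit *robust* if every run started sufficiently near it, with sufficiently small vanishing noise, tends to it.

**Proposition 1 (Small cycles).** *For small $\tau$:*

*(a) Instance (6) with $\gamma=0$ has a robust 2-cycle of diameter $\Theta(\theta\tau)$. The cycle persists under (5) if $D\le c\theta\tau$, for a constant $c>0$.*

*(b) There is an instance satisfying Assumptions 2–3, with $\chi=1$ and $r=2$, that has a robust 3-cycle of diameter $O(\theta\tau^2)$.*

Part (a) shows that $\theta\tau$ is the correct order in both Theorems 1 and 2. Part (b) shows that the bound in Theorem 1 is false at higher rank without the clause on unanimous rounds.

## 6 CONCLUSION

Agreement gating can prevent convergence even when every allocation it may select is stable on its own. Under Corollary 1 this happens for every choice of smoothing and lookahead parameters, and damping the score removes it. The results are consistent with the stationarity bound of the FedSALT paper, which permits a nonzero error.

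We have not decided whether full local steps at rank $r\ge2$ can converge with positive probability through infinitely many unanimous rounds. We also do not treat a trainable input factor or active truncation of the momentum.

## REFERENCES

O. AlSuwaidi, M. AlHajri, and Y. Abdulrahman. AGAM: Alignment-gated momentum for deep learning optimization. arXiv:2612.49043, 2026.

Anonymous. FedSALT: Subspace-drift-guided adaptive local training for federated LoRA fine-tuning. Submitted to *ICLR*, 2027.

D. Chang and G. Yuan. MGUP: A momentum-gradient alignment update policy for stochastic optimization. arXiv:2606.17526, 2026.

Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. In *AISTATS*, 2021.

Y. J. Cho, J. Wang, and G. Joshi. Client selection in federated learning: Convergence analysis and power-of-choice selection strategies. arXiv:2010.01243, 2020.

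D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability*, 1973.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 1990.

J. Qiu, B. Ma, A. Milzarek, and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework. arXiv:2608.03001, 2026.

O. Raimond and P. Tarrès. Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978, 2023.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. In *ICLR*, 2018.

J.-J. Slotine and S. Sastry. Tracking control of non-linear systems using sliding surfaces, with application to robot manipulators. *International Journal of Control*, 1983.

E. Stone and P. Holmes. Random perturbations of heteroclinic attractors. *SIAM Journal on Applied Mathematics*, 1990.

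Y. Sun, Z. Li, Y. Li, and B. Ding. Improving LoRA in privacy-preserving federated learning. In *ICLR*, 2024.

M. Timme, F. Wolf, and T. Geisel. Prevalence of unstable attractors in networks of pulse-coupled oscillators. *Physical Review Letters*, 2002.

J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. In *NeurIPS*, 2020.

L. Wang, W. Wang, and B. Li. CMFL: Mitigating communication overhead for federated learning. In *ICDCS*, 2019.

M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.

H. Wu and P. Wang. Fast-convergent federated learning with adaptive weighting. *IEEE Transactions on Cognitive Communications and Networking*, 2021.

## A RELATED WORK

### A.1 Bias in federated optimization

Wang et al. (2020) show that unequal local work reweights the clients. Charles & Konečný (2021) and Wang (2026) quantify the fixed-point error of local updates. Cho et al. (2020) give upper bounds with a nonvanishing term under biased selection. Our weights $q_i$ below are the usual effective weights of this literature. We address whether a limit exists when those weights respond to the motion.

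### A.2 Alignment gates

Chang & Yuan (2026) adapt a classical one-dimensional construction to show that discarding misaligned updates can prevent convergence. AlSuwaidi et al. (2026) exhibit gate-induced bias for a frozen oracle, and note that this does not prove non-convergence. Both examples concern other update rules and use skewed noise of fixed size. Theorem 1 holds on every instance satisfying its assumptions, with noise that may be symmetric and vanishing.

### A.3 Noise-induced escape

Pemantle (1990), Raimond & Tarrès (2023), and Qiu et al. (2026) prove avoidance of unstable equilibria. Assumption 1 is an excitation condition of Pemantle's type. Our proof uses no unstable direction and instead bounds path length through the gate. The behavior in Theorem 3 resembles noisy heteroclinic cycles (Stone & Holmes, 1990) and unstable attractors (Timme et al., 2002).

## B PROOFS OF THE THEORETICAL RESULTS

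### B.1 Scope, notation, and response functions

Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ depend only on the data listed in Theorem 1. They do not depend on $\epsilon,\theta,\tau,D$, the noise levels, or the run. We take $\epsilon$ small and $\tau\le\epsilon$.

Normalize by $u_i^t=U_i^t/\tau$, $v^t=\sum_ip_iu_i^t$ and $m^t=M^t/\tau$. Equation (2) gives

$$v^t=m^t+\tfrac{\rho}{1-\rho}(m^t-m^{t-1}).\tag{7}$$

With $x=1-\theta+\theta y$, the response functions of the FedSALT paper are

$$a(y)=\frac1K\sum_{k<K}x^k,\qquad\kappa(y)=1-x^K.$$

A *block scalar* is an operator that multiplies each module by a number. Functions of $y_i=(y_{i,l})_l$ act as block scalars. Put

$$\bar a=\sum_ip_ia(y_i),\qquad q_i=p_ia(y_i)/\bar a,\qquad b=\beta\sum_ip_i\kappa(y_i).$$

Then $1/K\le a\le1$, $a(1)=1$, $0\le a'\le K\theta$, $q_{i,l}\ge p_i/K$, and $0\le b\le\bar\beta:=\beta\kappa(0)\le\beta K\theta$.

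Let $H_q(W)=\sum_iq_i\nabla^2F_i(W)$. Choose $\theta_0$ so that, for $\theta\le\theta_0$, we have $\bar\beta\le1-c$ and

$$\langle X,H_q(W)\alpha X\rangle\ge c\|X\|^2.\tag{8}$$

This is required for all $X$, all $W\in\mathcal K$, all strengths, and all block scalars $\alpha$ with entries in $[a(0),1/(1-\bar\beta)]$.

A small $\theta_0$ works because $H_q\alpha=\nabla^2F+O(\theta)$. For one module and convex clients, (8) follows from $H_q\succeq\nabla^2F/K$. Theorems 1 and 2 use $\theta_0$ nowhere else.

### B.2 Proof roadmap

Call a finite interval of rounds $\mathcal I=[t_0,T)$ *quiet* if $W^{t_0}\in\mathcal K$, $\|M^{t_0-1}\|\le\Delta$, and every $t\in\mathcal I$ has $\|W^{t+1}-W^{t_0}\|\le\Delta$ and $\sigma_t\le\epsilon\theta$. Write $\Sigma(X)=\sum_{t\in\mathcal I}\|X^t\|$.

Appendix C.2 defines a nonzero orthogonal projector $\Pi$, known at the start of round $t_0$, onto the span of the differences between the clients' descent directions. Lemmas 4 and 6 give two pathwise estimates on quiet intervals:

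$$\Sigma(\Pi v)\le C\theta+C\sqrt\epsilon\,\Sigma(v),\qquad\Sigma(v)\le C\theta+C\,\Sigma(\sigma).\tag{9}$$

Theorem 1 compares them with the motion forced by the noise. Theorem 2 is a small-gain argument based on Lemmas 2 and 3.

### B.3 Proof of Theorem 1

Fix an $\mathcal F_{t_0,0}$-measurable unit vector $e$ in the range of $\Pi$. Given $\mathcal F_{t,K-1}$, we have $\langle e,v^t\rangle=x_0+Y$, where $x_0$ is known and

$$Y=-K^{-1}\sum_ip_i\langle e,\xi_i^{t,K-1}\rangle.$$

The variable $Y$ is conditionally centered, $|Y|\le\sigma_t$, and $\mathbb EY^2\ge c\sigma_t^2$. Hence $\mathbb E|Y|\ge c\sigma_t$. Since $\mathbb E|x_0+Y|\ge\max\{|x_0|,\mathbb E|Y|-|x_0|\}$,

$$\mathbb E\big[\|\Pi v^t\|\mid\mathcal F_{t,0}\big]\ge c\sigma_t.\tag{10}$$

The last noise vectors have densities, so almost surely $M_l^t\ne0$ for all $l$ and all $t\ge0$.

Fix $t_1>t_0$ and let $T'=\min(T,t_1)$. The interval $[t_0,T')$ is quiet and almost surely satisfies the hypothesis of Lemma 6. If $T'>t_0$, Lemma 2 also applies in round $T'$ and gives $v^{T'}=v^{t_0}+O(\theta)=O(\theta)$. Thus (9) yields

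$$\sum_{t_0<t\le T'}\|\Pi v^t\|\le C\theta+C\sqrt\epsilon\sum_{t_0<t\le T'}\sigma_t,$$

where we used $\sigma_{t_0}\le\theta$.

The event $\{t\le T'\}$ belongs to $\mathcal F_{t,0}$. Taking expectations and using (10),

$$(c-C\sqrt\epsilon)\,\mathbb E\Big[\sum_{t_0<t\le T'}\sigma_t\ \Big|\ \mathcal F_{t_0,0}\Big]\le C\theta.$$

Fix $\epsilon$ with $C\sqrt\epsilon\le c/2$ and let $t_1\to\infty$. This proves (a).

For (b), suppose a run eventually stays in $\mathcal K$ and has $\operatorname{osc}(W)<\Delta$. Then $\limsup\|M^t\|<\Delta$ by (2). For some integer $t_0$, the hypotheses of (a) therefore hold and $T=\infty$. When $\chi=1$ and $r\ge2$, take $t_0$ after the last unanimous round. Since $\sum\sigma_t=\infty$, part (a) makes this a null event for each $t_0$. ∎

### B.4 Proof of Theorem 2

Let $y^\infty$ be the frozen value, or zero in the damped case. Let $q^\infty$ and $\bar a^\infty$ be the corresponding quantities. With $g_i$ from Lemma 2, put

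$$R(W)=\sum_iq_i^\infty g_i(W,y_i^\infty),\qquad R^t=R(W^t).$$

Eventually $W^t\in\mathcal K$ and $\|M^{t-1}\|\le1+\operatorname{diam}\mathcal K$. By Lemma 2, the hypotheses of Lemma 3 then hold with $Q=I$, $\bar a^t=\bar a^\infty$, and

$$\phi^t=\sigma_t+\theta\|y^t-y^\infty\|+\tau(\|m^{t-1}\|+\|v^t\|).$$

Here $H^t$ is the average of $H_{q^\infty}$ over the segment from $W^t$ to $W^{t+1}$.

Write $[X]=\limsup_t\|X^t\|$, which is finite for every sequence involved. We have $[m]\le[v]$. In the damped case, $\theta[y]\le C\theta\tau[m]/D\le C[v]/C_1$. In both cases, Lemma 3 therefore gives

$$[E]+[R]+[v]\le C[\sigma]+C(\tau+1/C_1)[v].$$

For small $\tau$ and large $C_1$, it follows that $[R]\le C[\sigma]$.

By (8) and Lemma 2, $-R$ is strongly monotone on $\mathcal K$. Thus $\|W^t-W^{t'}\|\le C(\|R^t\|+\|R^{t'}\|)$, which proves the bound. If $\sigma_t\to0$, the limit is a zero of $R$. In the damped case $q^\infty=p$, so $R=-\nabla F+O(\chi\tau)$. ∎

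### B.5 Proof of Corollary 1

Let $\mathcal K$ be a closed ball about the minimizer $W^\star$ on which Assumption 3 holds. It suffices to show that every run, with any sequence of strengths, eventually stays in $\mathcal K$.

Put $X_t=\|W^t-W^\star\|$, $Y_t=\|m^{t-1}\|$ and $\vartheta=\theta+\tau$. The unrolled formula in the proof of Lemma 2 and the Lipschitz gradients give

$$v^t=-\nabla F(W^t)+O\big(\vartheta(1+X_t+Y_t)+\sigma_t\big).$$

For small $\vartheta$, strong convexity and (2) then give

$$X_{t+1}\le(1-c\tau)X_t+C\tau(\vartheta+\vartheta Y_t+\sigma_t),\qquad Y_{t+1}\le(1-c)Y_t+C(X_t+\vartheta+\sigma_t).$$

Hence $Z_t=X_t+\tau\sqrt\vartheta\,Y_t$ satisfies $Z_{t+1}\le(1-c\tau/2)Z_t+C\tau(\vartheta+\sigma_t)$. Thus $\limsup X_t\le C\vartheta$, which is less than the radius of $\mathcal K$ for small $\vartheta$. ∎

### B.6 Proof of Theorem 3

Constants in this proof may depend on all parameters. Solving (1) gives

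$$W^{t+1}-W^t=h(y^t)\big(w(y^t)-W^t+\zeta^t\big),\qquad|\zeta^t|\le\sigma_t,\tag{11}$$

where

$$h(y)=\frac{G(y_1)+G(y_2)}2\in[\eta,\tau],\qquad w(y)=\frac{G(y_1)-G(y_2)}{G(y_1)+G(y_2)}\in[-w_*,w_*].$$

For small $\bar\sigma=\sup_t\sigma_t$, we have $|W^t|\le\max\{W^0,w_*+\bar\sigma\}<1-\bar\sigma$. Hence $U_1^t>0>U_2^t$. The scores are $(1,0)$ when $M^{t-1}>0$ and $(0,1)$ when $M^{t-1}<0$. With noise, $M^t\ne0$ almost surely for $t\ge0$.

Let $X^t=(W^t,y^t,M^{t-1})$, $X_+=(w_*,(1,0),0)$ and $X_-=(-w_*,(0,1),0)$. After $j$ consecutive rounds with scores $(0,1)$, the recursions for $y$, $W$ and $M$ give

$$\|X^{t+j}-X_-\|\le C\big(\lambda^j+\sup_{t'\ge t}\sigma_{t'}\big)\tag{12}$$

for some $\lambda<1$. The symmetric bound holds for $X_+$.

*Falling states.* Call a state falling if $M^{t-1}<0$ and $W^t>w(y^t)$. Without noise, the successor of a falling state is falling: the step is negative, and $W^{t+1}>w(y^t)\ge w(y^{t+1})$. The noise-free state $X^1$ is falling, so $W^t\to-w_*$.

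*A sign change starts a full crossing.* Start at $X_+$ without noise. Prescribe the scores $(0,1)$ in every round except round 1, where either $(0,1)$ or $(1,0)$ is allowed. Let $V^j$ be the step in round $j$.

Then $V^0=0$, $y^1=(\gamma,1-\gamma)$, $V^1<0$, and $V^2\le\tau(w_*-W^2)=\tau|V^1|$. Since $\tau<\rho$,

$$M^1<0,\qquad M^2=(1-\rho)(\rho V^1+V^2)<0.$$

Also $y_2^j=1-y_1^j$ and $y_1^3\le\min(y_1^1,y_1^2)$, so $w(y^3)\le\min(w(y^1),w(y^2))$. The point $W^3$ is a strict convex combination of $W^2>w(y^1)$ and $w(y^2)$. Hence $X^3$ is falling.

These finitely many strict inequalities persist for starting states in a closed $\varepsilon_0$-neighborhood of $X_+$. From any such state, the prescribed noise-free run has $M^j<0$ for all $j\ge1$. By compactness, for each $J$, sufficiently small noise preserves $M^1,\dots,M^J<0$. If the starting momentum is negative, induction shows that the true scores follow one of the two prescriptions through round $J+1$.

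*Alternation.* Choose $J$ with $C\lambda^J\le\varepsilon_0/2$. Then choose $\bar\sigma$ small enough for the preceding paragraph and for $C\bar\sigma\le\varepsilon_0/2$.

A downward phase ends at the first round, after its initial two, that starts with positive momentum. By (12), the state is then within $\varepsilon_0$ of $X_-$, and a symmetric upward phase begins. After decreasing $\bar\sigma$ if necessary, the same reasoning covers the initial descent.

Every phase is almost surely finite. Otherwise $M^t$ eventually has one sign, and (7) gives $\sum_t|M^t|<\infty$. But the argument for (10) gives $\mathbb E[|M^t|\mid\mathcal F_{t,0}]\ge c\sigma_t$. For uniformly bounded nonnegative adapted variables, the sum diverges almost surely wherever the sum of conditional means diverges (Freedman, 1973). This is a contradiction.

Finally, $\sigma_t\to0$ allows arbitrarily large $J$ in late phases, so the phase lengths tend to infinity. All three limits follow from (12) and $\nabla F(W)=W$. ∎

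### B.7 Proof of Proposition 1

(a) Put $h=(G(0)+G(1))/2$. With $\gamma=0$ and no noise, (11) becomes

$$W^{t+1}-W^t=h\big(w_*\operatorname{sign}M^{t-2}-W^t\big).$$

Together with (2), it is solved by

$$W^t=(-1)^tb_*,\qquad M^t=-2\frac{1-\rho}{1+\rho}(-1)^tb_*,\qquad b_*=\frac{hw_*}{2-h}=\Theta(\theta\tau).$$

The factor in (5) equals one near this orbit if $D<|M^t|$.

(b) Let $\mathcal H=\mathbb R^{2\times2}$, so that $P=I$, and let $w,z$ be two entries of $W$. Take equal weights, $K=2$, $\beta=\rho=\gamma=0$, and

$$F_\pm(W)=\tfrac12\|W\|^2\pm\big(\tfrac12wz-w\big).$$

Assumptions 2–3 hold near $0$. Suppose only the entry $z$ is nonzero and both clients have the same $y\in\{0,1\}$. The $w$-entries of their updates cancel. Their $z$-entries both equal

$$V=h_y(z_y-z),\qquad h_y=\eta\big(2-\theta+\theta y-\tfrac54\eta\big),\qquad z_y=-\frac{\eta^2}{2h_y}.$$

Here $0<z_1-z_0=O(\theta\tau)$. The periodic input $y=1,0,0,\dots$ has a periodic response in $(z_0,z_1)$. Its steps have signs $+,-,-$ and size $O(\theta\tau^2)$. The controller sets $y^{t+1}=\mathbb I(V^tV^{t-1}>0)$, which reproduces this input.

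On both orbits the gate inner products are nonzero, so the scores are locally constant. For fixed scores the recursion for $W$ is a contraction, and (2) is a stable filter. Both orbits are therefore robust. ∎

## C SUPPORTING LEMMAS AND AUXILIARY RESULTS

### C.1 Local responses

Define $\ell(y)=\theta^{-1}\log a(y)$ and $\psi(y)=\ell(y)-\ell(\gamma y)$.

**Lemma 1 (Response monotonicity).** *On $[0,1]$, $c\le\psi'\le\ell'\le C$, uniformly in $\theta\in(0,1]$.*

*Proof.* Let $A(x)=\sum_{k<K}x^k$ and $B=A'/A$. Then $\ell'(y)=B(x)\in[1/K,K^2]$, and hence $\psi'\le\ell'$.

Next, $(y\ell'(y))'=B(x)+\theta yB'(x)$. Since $0\le\theta y\le x$, this lies between $B(x)$ and $(xB(x))'$. For $x>0$, the latter equals $\operatorname{Var}(k)/x$ under the distribution $\pi_k=x^k/A(x)$. It is thus at least $\pi_0\pi_1/x\ge K^{-2}$. Therefore

$$y\psi'(y)=y\ell'(y)-\gamma y\ell'(\gamma y)\ge(1-\gamma)y/K^2.$$

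Continuity covers the endpoints. ∎

**Lemma 2 (Local expansion).** *There are maps $g_i(W,y_i)=-\nabla F_i(W)+\chi e_i(W,y_i)$ such that, on bounded sets,*

$$\|e_i\|+\|\partial_We_i\|\le C\tau,\qquad\|\partial_{y_i}e_i\|\le C\theta\tau.$$

*Put $g_i^t=g_i(W^t,y_i^t)$ and $\bar g^t=\sum_iq_i^tg_i^t$. For bounded $W^t$, $M^{t-1}$ and $\sigma_t$,*

$$u_i^t=a(y_i^t)g_i^t+\beta\kappa(y_i^t)m^{t-1}+O(\sigma_t+\tau\|m^{t-1}\|),$$

$$v^t=\bar a^t\bar g^t+b^tm^{t-1}+O(\sigma_t+\tau\|m^{t-1}\|).\tag{13}$$

*Proof.* With the block scalar $x=1-\theta+\theta y_i$, unrolling (1) gives

$$u_i=-\frac1K\sum_{k<K}x^{K-1-k}\big[\nabla F_i(W+\chi U_i^k)+\xi_i^k\big]+\beta\kappa(y_i)m.$$

Let $\hat U_i^k$ be the local iterates with zero noise and zero anchor. Define

$$g_i=-\sum_{k<K}\frac{x^{K-1-k}}{Ka(y_i)}\nabla F_i(W+\chi\hat U_i^k).$$

The coefficients sum to the identity. By induction on $k$, $\hat U_i^k$ and its first derivatives in $(W,x)$ are $O(\tau)$. Since $F_i$ is $C^3$ and $dx=\theta\,dy$, the bounds on $e_i$ follow.

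A second induction gives $U_i^k-\hat U_i^k=O(\tau\sigma_t+\tau\|m\|)$. Substitution proves the first expansion, and averaging proves (13). ∎

**Lemma 3 (Stable response).** *Let $Q$ be a block-diagonal orthogonal projector. Let $\bar a^t\in[a(0),1]$ and $b^t\in[0,\bar\beta]$ be block scalars, and let each $H^t$ be an average of operators $H_q(W)$ with $W\in\mathcal K$. Suppose that $R^t=QR^t$ and, from round $t_0$ on,*

$$Qv^t=\bar a^tR^t+b^tQm^{t-1}+O(\phi^t),\qquad R^{t+1}=R^t-\tau QH^tQv^t+O(\tau\phi^t).$$

*For small $\tau$, there are vectors $E^t=O(\|m^{t-1}\|+\|R^t\|)$ such that, as long as these relations hold,*

$$\|Qv^t\|\le C(\|R^t\|+\|E^t\|+\phi^t),$$

$$\|E^{t+1}\|\le(1-c)\|E^t\|+C(\phi^t+\tau\|v^t\|),$$

$$\|R^{t+1}\|\le(1-c\tau)\|R^t\|+C\tau(\|E^t\|+\phi^t).$$

*Proof.* Define block scalars by $\hat\alpha^{t_0-1}=1$ and

$$\alpha^t=\bar a^t+b^t\hat\alpha^{t-1},\qquad\hat\alpha^t=\rho\hat\alpha^{t-1}+(1-\rho)\alpha^t.$$

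Their entries stay in $[a(0),1/(1-\bar\beta)]$. Set $E^t=Qm^{t-1}-\hat\alpha^{t-1}R^t$. Then

$$Qv^t=\alpha^tR^t+b^tE^t+O(\phi^t),$$

$$E^{t+1}=\big(\rho+(1-\rho)b^t\big)E^t-\hat\alpha^t(R^{t+1}-R^t)+O(\phi^t).$$

These give the first two inequalities. For the third, substitute the first identity into the recursion for $R$. By (8),

$$\|R^t-\tau QH^t\alpha^tR^t\|^2\le(1-2c\tau+C\tau^2)\|R^t\|^2.\qquad∎$$

### C.2 Motion on a quiet interval

Fix a nonempty quiet interval $\mathcal I=[t_0,T)$. Write $\delta X^t=X^{t+1}-X^t$. Sums of differences include only those $t$ with $t,t+1\in\mathcal I$.

Put $g_i^\circ=g_i^{t_0}=-\nabla F_i(W^{t_0})+O(\epsilon)$. Assumption 3 and compactness give, in each module,

$$\Big\|\sum_i\lambda_ig_{i,l}^\circ\Big\|\ge c\|\lambda\|\quad\text{whenever}\quad\sum_i\lambda_i=0.\tag{14}$$

Let $\Pi$ project onto $\bigoplus_l\operatorname{span}\{g_{i,l}^\circ-g_{j,l}^\circ\}$, and let $Q=I-\Pi$. By (14),

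$$\|\Pi X\|\le C\sum_{i,l}|\langle g_{i,l}^\circ,X_l\rangle|.\tag{15}$$

For $t\in\mathcal I$, the vectors $v^t$, $m^{t-1}$ and $m^t$ have norm at most $2\epsilon\theta$. Also $\Sigma(m)\le\Sigma(v)+C\theta$. Lemma 2 gives

$$g_i^t=g_i^\circ+O(\theta\tau),\qquad u_i^t=a(y_i^t)g_i^\circ+O(\epsilon\theta),\qquad\sum_iq_i^tg_i^\circ=O(\epsilon\theta).\tag{16}$$

By (14), $q^t-q^{t'}=O(\epsilon\theta)$ for all $t,t'\in\mathcal I$.

Within one module, drop the index $l$ and set

$$z_i^t=\ell(y_i^t),\qquad f_i^t=\ell(y_i^{t+1})-\ell(\gamma y_i^t).$$

Lemma 1 and the definitions give

$$cs_i^t\le f_i^t\le Cs_i^t,\qquad\delta z_i^t=f_i^t-\psi(y_i^t),\qquad z_i^t-z_j^t=\frac1\theta\log\frac{q_i^tp_j}{q_j^tp_i}.\tag{17}$$

**Lemma 4 (One-sided motion).** $\Sigma(\Pi m)+\Sigma(\Pi v)\le C\theta+C\sqrt\epsilon\,\Sigma(v)$.

*Proof.* Fix a module, and consider only rounds with $t,t+1\in\mathcal I$. By (17), each difference $z_i^t-z_j^t$ varies by $O(\epsilon)$ over $\mathcal I$. Hence

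$$f_i^t-f_j^t=\psi(y_i^t)-\psi(y_j^t)+O(\epsilon).\tag{18}$$

We claim that each client has a sign $\iota_i\in\{\pm1\}$, independent of $t$, such that

$$\iota_i\langle g_i^\circ,m^{t-1}\rangle\ge-C\sqrt\epsilon\,\|m^{t-1}\|.\tag{19}$$

If $\langle u_i^t,m^{t-1}\rangle\ge0$ in all these rounds, (16) gives the claim with $\iota_i=1$.

Otherwise $f_i^t=0$ in some round. By (18) and Lemma 1, in that round $y_i^t\le y_j^t+C\epsilon$ for every $j$. The differences $z_i-z_j$ vary by $O(\epsilon)$, so the same inequality, with a larger constant, holds throughout $\mathcal I$. Now take any of the rounds under consideration.

- If $\langle u_j^t,m^{t-1}\rangle\ge0$ for every $j$, then $p_i\langle u_i^t,m^{t-1}\rangle\le\langle v^t,m^{t-1}\rangle\le2\epsilon\|m^{t-1}\|$.
- Otherwise $f_j^t=0$ for some $j$. Equation (18) gives $s_i^t\le C\epsilon$. Then (4) gives $\langle u_i^t,m^{t-1}\rangle\le C\sqrt\epsilon\,\|m^{t-1}\|$.

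By (16), the claim holds with $\iota_i=-1$.

By (7), every partial sum of $m^t$ over $\mathcal I$ is $O(\theta)$. For real numbers, $\sum|x_t|=\sum x_t+2\sum\max(-x_t,0)$. Apply this to the left side of (19). The boundedly many omitted end terms contribute $O(\theta)$, so

$$\sum_{t\in\mathcal I}|\langle g_i^\circ,m^t\rangle|\le C\theta+C\sqrt\epsilon\,\Sigma(m).$$

Summing over clients and modules bounds $\Sigma(\Pi m)$ by (15). Equation (7) then bounds $\Sigma(\Pi v)$. ∎

The weights $q$ do not detect a common shift of all $z_i$ in a module. With full local steps, such a shift still changes the $g_i$. The next lemma controls it through $\omega^t=\sum_l\min_is_{i,l}^t$, which vanishes unless round $t$ is unanimous.

**Lemma 5 (Variation of the strengths).** $\theta\,\Sigma(\delta y)\le C\big(\theta+\theta\,\Sigma(\omega)+\Sigma(\delta q)\big)$.

*Proof.* Fix a module and $t$ with $t,t+2\in\mathcal I$. By Cauchy's mean value theorem and Lemma 1, $\psi(y_j^{t+1})-\psi(y_j^t)=\lambda_j\,\delta z_j^t$ for some $\lambda_j\in[c,1]$. Thus (17) gives

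$$\delta z_j^{t+1}=(1-\lambda_j)\,\delta z_j^t+f_j^{t+1}-f_j^t.$$

For an upper bound, choose $j$ minimizing $s_j^{t+1}$. For a lower bound, choose $j$ minimizing $s_j^t$. Since $\delta z_j^t=\delta z_1^t+O(\|\delta q^t\|/\theta)$, we obtain

$$|\delta z_1^{t+1}|\le(1-c)|\delta z_1^t|+C(\omega^t+\omega^{t+1})+\frac C\theta\big(\|\delta q^t\|+\|\delta q^{t+1}\|\big).$$

Sum over $t$, and use $|\delta z_1^{t_0}|\le C$ and $|\delta y_j^t|\le C|\delta z_j^t|$. ∎

**Lemma 6 (Total motion).** *Suppose one of the following holds:*

1. *$\chi=0$.*
2. *No round of $\mathcal I$ is unanimous.*
3. *$r=1$, and $M_l^t\ne0$ for all $l$ and all $t\in\mathcal I$.*

*Then $\Sigma(v)\le C\theta+C\,\Sigma(\sigma)$.*

*Proof.* Put $N=\theta+\Sigma(\sigma)+\sqrt\epsilon\,\Sigma(v)$. Lemma 4 and (13) give

$$\Sigma(\Pi v)+\Sigma(\Pi\bar g)\le CN.\tag{20}$$

*Step 1: $\chi\theta\,\Sigma(\omega)\le CN$.* Only the third case needs an argument. Applying (14) to $g_{i,l}^\circ-\sum_jq_{j,l}^tg_{j,l}^\circ$ and using (16) shows that $\|u_{i,l}^t\|\ge c$.

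In each module, some client has $\langle u_{i,l}^t,m_l^{t-1}\rangle\le\langle v_l^t,m_l^{t-1}\rangle$. For $t>t_0$, its cosine is at most $C\|v^t\|$. Equality in (4) gives $\omega^t\le C\|v^t\|^2\le C\epsilon\|v^t\|$. Round $t_0$ contributes $O(\theta)$.

*Step 2: the weights.* By Lemma 2 and $\|W^t-W^{t_0}\|\le\epsilon$,

$$\delta g_i^t=-\tau\nabla^2F_i(W^{t_0})v^t+\tau\,O\big(\epsilon\|v^t\|+\chi\theta\|\delta y^t\|\big).$$

Write $\delta\bar g^t=\sum_i\delta q_i^t\,g_i^t+\sum_iq_i^{t+1}\delta g_i^t$, and put $H^t=H_{q^{t+1}}(W^{t_0})$. Using (16),

$$\delta\bar g^t=\sum_i\delta q_i^t\,g_i^\circ-\tau H^tv^t+\tau\,O\big(\epsilon\|v^t\|+\|\delta q^t\|+\chi\theta\|\delta y^t\|\big).\tag{21}$$

The first term on the right lies in the range of $\Pi$, and its norm is at least $c\|\delta q^t\|$ by (14). Applying $\Pi$, summing, and using (20) gives

$$\Sigma(\delta q)\le CN+C\epsilon\chi\theta\,\Sigma(\delta y).$$

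With Lemma 5 and Step 1, this yields, for small $\epsilon$,

$$\Sigma(\delta q)+\chi\theta\,\Sigma(\delta y)\le CN.\tag{22}$$

*Step 3: the remaining directions.* Set $R^t=Q\bar g^t$, and apply $Q$ to (13) and (21). The hypotheses of Lemma 3 hold for $t_0\le t\le T-2$, with

$$\phi^t=\sigma_t+\epsilon(\|m^{t-1}\|+\|v^t\|)+\|\Pi v^t\|+\|\delta q^t\|+\chi\theta\|\delta y^t\|.$$

By (20) and (22), $\sum_t\phi^t\le CN$. Since $E^{t_0}=O(\theta)$, summing the second inequality of Lemma 3 gives $\Sigma(E)\le CN$. Summing the third gives

$$c\tau\sum_{t=t_0}^{T-2}\|R^t\|\le\|R^{t_0}-R^{T-1}\|+C\tau N.$$

The vector $Qg_i^\circ$ does not depend on $i$, so (16) gives $R^{t_0}-R^{T-1}=O(\theta\tau)$. The first inequality of Lemma 3 and $\|v^{T-1}\|\le2\epsilon\theta$ now give $\Sigma(Qv)\le CN$.

Together with (20), this proves

$$\Sigma(v)\le C\theta+C\,\Sigma(\sigma)+C\sqrt\epsilon\,\Sigma(v).$$

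For small $\epsilon$, the last term is absorbed on the left. ∎
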